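# BENIGN MISFITTING FORCED BY COMPUTATION

Claude

*Autonomous unpublished manuscript*

**An exact train–test frontier for a spiked model under the planted clique conjecture**

## ABSTRACT

Existing proofs that every accurate learned linear predictor must misfit assume that the signal has no preferred orientation. We show that limited computation can force misfitting even when the signal has enough structure to be recovered. The setting is overparameterized Gaussian regression with one covariance spike, whose direction is a sum of many sparse rank-one blocks. Over a polynomial range of sample sizes, interpolating is easy, generalizing is easy, and exhaustive search does both at once. Yet under the planted clique conjecture, every polynomial-time learner that returns an accurate linear predictor has diverging training loss. Under the same conjecture, we determine the whole asymptotic tradeoff between training loss and test risk for these learners, including its constants. This holds when the blocks are polynomially below the planted clique size, their entries are polynomially below the noise, and there are too few samples for minimum-norm interpolation to learn. A rescaled interpolator with a cubic correction attains the tradeoff.

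## 1 WHY RUNNING TIME MATTERS FOR TRAINING FIT

If it is easy to fit the training data, and easy to generalize, is it easy to do both? Benign overfitting gives cases where one simple predictor does both (Bartlett et al., 2020). Benign misfitting gives cases where no learned linear predictor can. With a spike of strength $\gamma$ in dimension $d$, and with $d/\gamma^2\ll n\ll d/\gamma$ samples, accurate predictors in the span of the training inputs exist. All of them have far larger training loss than the zero predictor.

Ranade & Sahai (2026) proved this for a fixed design, and Anonymous (2026) proved it for Gaussian data with several spikes. Both extend the conclusion beyond the span by reflecting the unknown spike across it. That argument needs the reflected spike to be as plausible as the true one, which fails for sparse or low-rank signals. Misfitting might therefore be only a symptom of knowing too little. Does it disappear once the data determine the signal?

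It does for a learner with unlimited time. Under the planted clique conjecture, it need not for a polynomial-time learner. We take the spike direction to be a sum of sparse rank-one matrices, a standard structure in sparse matrix factorization (Richard et al., 2014). Theorem 1 gives the smallest test risk that polynomial time permits at each training loss. In the range (5) below, the limiting optimal risks of learned linear predictors are as follows.

| Learner | Best test risk when interpolating | Best test risk overall |
|---|---|---|
| Polynomial time, assuming the conjecture | $1/(1+Q_3)$ | $1/(1+Q_1+Q_3)$ |
| Unlimited time, above the recovery threshold | $0$ | $0$ |

Here $Q_1$ and $Q_3$ are the explicit ratios in (4). Section 5 gives families above the recovery threshold with $Q_1\to\infty$ and $Q_3\to0$. In them, one pass of stochastic gradient descent (SGD) learns, but no efficiently computable interpolator improves on the zero predictor. The obstruction includes minimum $\ell_1$ norm, minimum nuclear norm, and the implicit bias of any polynomial-time optimizer with a linear output.

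The usual route to a computational lower bound makes the data look like pure noise. That route is closed here, because generalization is easy. We instead hide a single block among many others generated by the reduction. The result is an integration-by-parts identity that all efficient estimators obey, although inefficient ones can violate it (Theorem 2). It takes the place of the reflection argument (Theorem 3). One step adapts a hardness amplification idea of Nagda & Raghavendra (2025). Appendix E discusses this and other earlier work.

## 2 TWO RATIOS DETERMINE THE POLYNOMIAL-TIME FRONTIER

Let $d=N^2$ and identify $\mathbb R^d$ with the $N\times N$ matrices. Norms are Euclidean unless marked otherwise. A *block* is the unit vector $V=ab^\top/k$, where $a,b\in\{0,\pm1\}^N$ are independent and uniform among vectors with exactly $k$ nonzero entries. The spike direction is a sum of independent blocks,

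$$v=\frac1{\sqrt R}\sum_{r=1}^{J}V_r,\qquad J\sim\mathrm{Poisson}(R).\tag{1}$$

Put $K=Rk^2$. As $R\to\infty$, the matrix $v$ has rank at most $2R$ and at most $2K$ nonzero entries with probability tending to one.

Given $v$, the $n$ training pairs and the test pair are independent copies of

$$x=\sqrt\gamma\,y\,v+g,\qquad y\sim\mathcal N(0,1),\quad g\sim\mathcal N(0,I_d),\tag{2}$$

with $y$ and $g$ independent. This is the sensor model of Ranade & Sahai (2026). The input covariance is $I_d+\gamma vv^\top$, and the best possible test risk is $1/(1+\gamma\|v\|^2)$. Appendix D.1 treats exactly noiseless labels.

From now on $y\in\mathbb R^n$ lists the training labels and $X\in\mathbb R^{d\times n}$ lists the training inputs. A linear predictor $u$ has test risk and normalized training loss

$$\mathcal E(u)=(1-\sqrt\gamma\langle u,v\rangle)^2+\|u\|^2,\qquad \ell(u)=\frac{\|X^\top u-y\|^2}{\|y\|^2}.\tag{3}$$

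Both equal one at $u=0$. Define

$$\lambda=\frac{n\gamma}{d},\qquad Q_1=\frac{n\gamma^2}{d},\qquad Q_3=\frac{n^3\gamma^4}{6dK^2}.\tag{4}$$

We consider families with $N\to\infty$ in which, for some fixed $\delta>0$,

$$n,\gamma,R\to\infty,\quad \lambda\to0,\quad R\le N^{1/\delta},\quad k\le N^{1/2-\delta},\quad n\gamma\le KN^{-\delta}.\tag{5}$$

Probabilities include the draw of $v$. We write $o_{\mathbb P}(1)$ for a quantity tending to zero in probability, and $A\ll B$ for $A/B\to0$.

Algorithms may be randomized, and they know the law (1) and all parameters. Parameter sequences are computable in polynomial time. An algorithm reads polynomially many bits of each real input. Our reductions use only sampling, matrix arithmetic, and threshold comparisons. As is customary, we write them with exact real numbers and suppress exponentially small rounding errors (see Ma & Wu, 2015).

**Planted clique conjecture.** *Fix $c>0$ and clique sizes $k_N\le N^{1/2-c}$. No polynomial-time test distinguishes the random graph $G(N,1/2)$ from the same graph with a uniformly placed $k_N$-clique, with both error probabilities tending to zero along an infinite sequence of $N$.*

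### 2.1 WHAT THE SPAN CAN SUPPLY

Let $P$ project onto the span of the training inputs. Write $u_\parallel=Pu$ and $u_\perp=u-Pu$. The minimum-norm interpolator is $u_{\rm int}=X(X^\top X)^{-1}y$.

Blocks have mean zero and $\mathbb EVV^\top=I_d/d$. Expanding $\|v\|^2$ into diagonal and cross terms shows that it has mean one and variance $1/R+2/d$. Write $X=\sqrt\gamma\,vy^\top+G$ with $G$ standard Gaussian. The first term has operator norm $O_{\mathbb P}(\sqrt{\lambda d})$. The singular values of $G$ are $\sqrt d+O_{\mathbb P}(\sqrt n)$, and $\|G^\top v\|=O_{\mathbb P}(\sqrt n)$. Hence

$$\|X^\top X/d-I_n\|_{\rm op}=o_{\mathbb P}(1),\qquad \|X^\top v/\sqrt\gamma-y\|=o_{\mathbb P}(\sqrt n).\tag{6}$$

Substitute (6) into the formulas for $P$ and $u_{\rm int}$. With $\sim$ denoting a ratio that tends to one in probability,

$$\gamma\|Pv\|^2\sim Q_1,\qquad \|u_{\rm int}\|^2\sim\frac nd=\frac{\lambda^2}{Q_1},\qquad \sqrt\gamma\langle u_{\rm int},v\rangle\sim\lambda.\tag{7}$$

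Also $\|X^\top u_\parallel\|\le(1+\sqrt{\ell(u)})\|y\|$. So, simultaneously for all $u$,

$$\sqrt\gamma\,|\langle u_\parallel,v\rangle|\le(1+o_{\mathbb P}(1))\sqrt{Q_1}\,\|u_\parallel\|,\qquad \sqrt{Q_1}\,\|u_\parallel\|\le(1+o_{\mathbb P}(1))\,\lambda\big(1+\sqrt{\ell(u)}\big).\tag{8}$$

Accuracy requires the signal response $\sqrt\gamma\langle u,v\rangle$ to be near one. By (8), obtaining a fixed response $\alpha>0$ from the span costs about $\alpha^2/Q_1$ in test risk and $\alpha^2/\lambda^2$ in training loss. Response obtained outside the span costs no training loss, and Section 4 shows that $Q_3$ sets its cost in test risk. This leads to

$$\Phi(L)=\min_{0\le\alpha\le\lambda\sqrt L}\left[\frac{(1-\alpha)^2}{1+Q_3}+\frac{\alpha^2}{Q_1}\right].\tag{9}$$

**Theorem 1 (The polynomial-time frontier).** *Consider a family of problems (1)–(2) satisfying (5).*

*(a) Assume the planted clique conjecture. The linear predictor $u$ returned by any polynomial-time learner satisfies*

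$$\mathcal E(u)\ge\Phi(\ell(u))-o_{\mathbb P}(1).\tag{10}$$

*(b) For every sequence of budgets $L\ge0$, a polynomial-time learner returns $u$ with $\ell(u)\le L$ and $\mathcal E(u)\le\Phi(L)+o_{\mathbb P}(1)$.*

*(c) If also $n\gamma\gg Rk\log N$, exhaustive search returns $u$ with $\ell(u)=0$ and $\mathcal E(u)=o_{\mathbb P}(1)$.*

The endpoints of the frontier are $\Phi(0)=1/(1+Q_3)$ and $\Phi(\infty)=1/(1+Q_1+Q_3)$. Under (5), $Q_3/Q_1=(n\gamma/K)^2/6\le N^{-2\delta}$. Assuming the conjecture, vanishing risk is thus efficiently attainable exactly when $Q_1\to\infty$, and one SGD pass then attains it (Appendix C). Attaining it with bounded training loss requires $Q_3\to\infty$.

Suppose $Q_3\to0$ and fix $g_0\in(0,1)$. Since $\Phi(L)\ge[1-\lambda\sqrt L]_+^2/(1+Q_3)$, part (a) gives, with probability tending to one,

$$\mathcal E(u)\le g_0\quad\Longrightarrow\quad \ell(u)\ge(1-o(1))(1-\sqrt{g_0})^2\Big(\frac d{n\gamma}\Big)^2.\tag{11}$$

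This is the bound that Anonymous (2026, Theorem 1) proves for span predictors, with the same constant. Here it applies to every efficient learner, while part (c) shows that it can fail for inefficient ones.

*Proof of the converse.* Fix $\epsilon>0$. If $\|u\|>1$, then $\mathcal E(u)>1\ge\Phi(\ell(u))$. If $Q_3\ge1/\epsilon$, then $\Phi(\ell(u))\le\epsilon$. In the remaining case, Theorem 3 below gives

$$\sqrt\gamma\langle u_\perp,v\rangle\le\sqrt{Q_3}\,\|u_\perp\|+o_{\mathbb P}(1).$$

Put $\alpha=\min\{1,\sqrt{Q_1}\|u_\parallel\|\}$. By (3) and the first bound in (8),

$$\begin{aligned}\mathcal E(u)&\ge\big[1-\alpha-\sqrt{Q_3}\|u_\perp\|\big]_+^2+\|u_\perp\|^2+\frac{\alpha^2}{Q_1}-o_{\mathbb P}(1)\\&\ge\frac{(1-\alpha)^2}{1+Q_3}+\frac{\alpha^2}{Q_1}-o_{\mathbb P}(1).\end{aligned}$$

The last line minimizes over $\|u_\perp\|$. The second bound in (8), together with $\alpha\le1$, gives $\alpha\le\lambda\sqrt{\ell(u)}+o_{\mathbb P}(1)$. Lowering $\alpha$ into the range allowed by (9) raises the first term by $o_{\mathbb P}(1)$ and does not raise the second. Since $\epsilon$ was arbitrary, (10) follows. Appendix B.2 proves (b), and Section 5 proves (c). □

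## 3 HIDDEN COMPONENTS LEAVE ONLY LOW-DEGREE INFORMATION

The argument of this section does not use sparsity. An *atom family* is a random unit vector $V=HV_0\in\mathbb R^d$ with $\mathbb EVV^\top=I_d/d$. Here $V_0$ is a known vector, and $H$ is uniform in an efficiently sampleable group of signed permutation matrices containing $-I_d$. Blocks form an atom family under signed row and column permutations.

Let $W\sim\mathcal N(0,I_d)$. Call the atoms *hidden at strength $\beta$* if no polynomial-time test, along an infinite sequence of dimensions, accepts $W$ with probability at most $d^{-2}$ and accepts $\beta V+W$ with probability tending to one. The planted clique conjecture implies that blocks with $k\le N^{1/2-\delta}$ are hidden at strength $k/\log N$ (Appendix A.2).

Let $\mathrm{He}_j$ be the Hermite polynomials, defined by $e^{ts-t^2/2}=\sum_j t^j\mathrm{He}_j(s)/j!$. Set

$$p_j(W)=\frac1{j!}\,\mathbb E_V\big[V\,\mathrm{He}_j(\langle V,W\rangle)\big].$$

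For unit vectors $V,V'$, we have $\mathbb E_W[\mathrm{He}_j(\langle V,W\rangle)\mathrm{He}_j(\langle V',W\rangle)]=j!\langle V,V'\rangle^j$. With $V'$ an independent atom, this gives

$$\mathbb E\|p_j(W)\|^2=\frac{\mathbb E\langle V,V'\rangle^{j+1}}{j!}.\tag{12}$$

Isotropy gives $p_1(W)=W/d$. Sign symmetry gives $p_j=0$ for even $j$.

**Theorem 2 (Efficient estimators obey a truncated Stein identity).** *Suppose an atom family is hidden at strength $\beta\le d$. Let $0\le t\le\beta d^{-c}$ for a fixed $c>0$, and let $R$ be at most polynomial in $d$. Put*

$$S=t\sum_{r=1}^JV_r,\qquad J\sim\mathrm{Poisson}(R),\qquad z_*=S+W,\qquad\lambda_*=\frac{Rt^2}d.$$

*Let $h=h(z_*)$ be the output of a polynomial-time algorithm, with $\|h\|\le1$. For every constant $C$ there is a constant $D$ such that*

$$(1+\lambda_*)\,\mathbb E\langle h,S\rangle=\lambda_*\,\mathbb E\langle h,z_*\rangle+R\sum_{j=3}^Dt^{j+1}\,\mathbb E\langle h,p_j(W)\rangle+O(d^{-C}).\tag{13}$$

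If $S$ were Gaussian with the same covariance, (13) would hold exactly with no sum. An estimator perpendicular to $z_*$ would then have no average correlation with the signal. The sum measures how much an efficient estimator can gain from the non-Gaussian structure. Only one atom needs to be hidden, and the total signal $S$ may be easy to detect.

*Proof.* The Poisson law satisfies $j\,\mathbb P(J=j)=R\,\mathbb P(J=j-1)$. Since the atoms are exchangeable, this gives Mecke's formula

$$\mathbb E\langle h(S+W),S\rangle=Rt\,\mathbb E\langle h(S+tV+W),V\rangle,$$

where $V$ is a fresh atom. Define $f(Y)=\mathbb E\,h(S+Y)$, averaging over $S$ and the algorithm's randomness. The right side equals $Rt\,\mathbb E\langle f(tV+W),V\rangle$.

An algorithm can sample $S$ for itself, so $f$ is the mean output of a polynomial-time algorithm. Let $f^{\le D}$ be its projection onto polynomials of degree at most $D$ under the standard Gaussian law. Lemma A.1 shows that replacing $f$ by $f^{\le D}$ changes the last expectation by at most any prescribed inverse polynomial, once $D$ is a large enough constant. Since $Rt$ is polynomially bounded, the total error can be made $O(d^{-C})$.

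The density of $tV+W$ relative to $W$ is $\sum_jt^j\mathrm{He}_j(\langle V,W\rangle)/j!$, and its $j$th term has pure Hermite degree $j$. Orthogonality gives

$$\mathbb E\langle f^{\le D}(tV+W),V\rangle=\sum_{j=0}^Dt^j\,\mathbb E\langle f(W),p_j(W)\rangle=\sum_{j=0}^Dt^j\,\mathbb E\langle h,p_j(W)\rangle.$$

The terms $j=0,2$ vanish. After multiplication by $Rt$, the term $j=1$ is $\lambda_*\mathbb E\langle h,W\rangle=\lambda_*\mathbb E\langle h,z_*-S\rangle$. Rearranging proves (13). □

## 4 HOW MUCH CAN BE GAINED OUTSIDE THE SPAN? ONE CUBIC TERM

Return to blocks. The training span contains the label-weighted average

$$z=\frac{Xy}{\|y\|}=\sqrt\gamma\,\|y\|\,v+\text{standard Gaussian noise}.\tag{14}$$

Given $y$, the rest of $X$ is independent noise. So $u_\perp$ is an estimate of $v$ that is perpendicular to the only informative observation.

**Theorem 3 (The off-span response of an efficient learner).** *Assume (5) and the planted clique conjecture. Let $u$ be the output of a polynomial-time learner, and put $h_0=u_\perp/\max\{1,\|u\|\}$. Then*

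$$\sqrt\gamma\,\langle h_0,v\rangle\le\sqrt{Q_3}\,\|h_0\|+(1+\sqrt{Q_3})\,o_{\mathbb P}(1).\tag{15}$$

*Proof.* Identity (13) controls only an expectation, in which good and bad runs could cancel. We give the reduction a slightly stronger observation, which it uses to recognize good runs.

Put $\nu=n+2n^{2/3}$ and $t=\sqrt{\gamma\nu/R}$, so that $S=\sqrt{\gamma\nu}\,v$ and $\lambda_*=\gamma\nu/d\to0$ in Theorem 2. By (5), $t/k=\sqrt{\gamma\nu/K}=O(N^{-\delta/2})$. The theorem therefore applies with $\beta=k/\log N$.

**Simulating the learner.** Given $z_*$, draw $y\sim\mathcal N(0,I_n)$. If $|\|y\|^2-n|>n^{2/3}$, which has vanishing probability, output zero. Otherwise put $m=\nu-\|y\|^2\in[n^{2/3},\nu]$. Using a fresh standard Gaussian vector $W'$ and matrix $G'$, form

$$z=\frac{\|y\|z_*+\sqrt m\,W'}{\sqrt\nu},\qquad z'=\frac{\sqrt m\,z_*-\|y\|W'}{\sqrt\nu},\qquad X=\frac{zy^\top}{\|y\|}+G'\Big(I_n-\frac{yy^\top}{\|y\|^2}\Big).$$

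Given $(v,y)$, the matrix $X$ has the law in (2), and $z'\sim\mathcal N(\sqrt{\gamma m}\,v,I_d)$ is independent of it. Run the learner on $(X,y)$, compute $h_0$, and set $\zeta=\langle h_0,z'\rangle/\sqrt m$. Then $\zeta-\sqrt\gamma\langle h_0,v\rangle$ is conditionally a centered Gaussian with variance at most $n^{-2/3}$.

Fix $\epsilon>0$. Let $\mathcal A$ be the event that $y$ was kept and

$$\zeta>\sqrt{Q_3}\,\|h_0\|+\epsilon(1+\sqrt{Q_3}).$$

Output $h=h_0\mathbf 1_{\mathcal A}$, and put $Z=\mathbb E[\zeta\mathbf 1_{\mathcal A}]$. By construction,

$$Z\ge\sqrt{Q_3}\,\mathbb E\|h\|+\epsilon(1+\sqrt{Q_3})\,\mathbb P(\mathcal A).\tag{16}$$

**Applying the identity.** The variance bound for $\zeta$ gives $\mathbb E\langle h,S\rangle/\sqrt\nu\ge Z-n^{-1/3}$. Next, $z_*=(\|y\|z+\sqrt m\,z')/\sqrt\nu$ and $h\perp z$. Since $\zeta>0$ on $\mathcal A$,

$$\frac{\langle h,z_*\rangle}{\sqrt\nu}=\frac m\nu\,\zeta\mathbf 1_{\mathcal A}\le\zeta\mathbf 1_{\mathcal A}.$$

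Dividing (13) by $\sqrt\nu$ and cancelling $\lambda_*Z$ yields

$$Z\le\frac R{\sqrt\nu}\sum_{j=3}^Dt^{j+1}\,\mathbb E\big[\|h\|\,\|p_j(W)\|\big]+o(1).\tag{17}$$

Appendix B.1 shows that

$$\sqrt{6d}\,k^2\,\|p_3(W)\|\to1\ \text{ in }L^2,\qquad \big(\mathbb E\|p_j(W)\|^2\big)^{1/2}=O\Big(\frac1{\sqrt d\,k^{j-1}}\Big)\ \text{ for fixed }j.\tag{18}$$

Moreover,

$$\frac{Rt^4}{\sqrt{6d\nu}\,k^2}=\frac{\gamma^2\nu^{3/2}}{\sqrt{6d}\,K}=(1+o(1))\sqrt{Q_3}.$$

So the term $j=3$ in (17) is $\sqrt{Q_3}\,(\mathbb E\|h\|+o(1))$. Each later term is $O((t/k)^{j-3})\sqrt{Q_3}=o(\sqrt{Q_3})$. Comparing with (16) gives $\mathbb P(\mathcal A)\to0$. Since $\zeta=\sqrt\gamma\langle h_0,v\rangle+o_{\mathbb P}(1)$ and $\epsilon$ was arbitrary, (15) follows. □

## 5 EXHAUSTIVE SEARCH REMOVES THE NEED TO MISFIT

The frontier (9) depends on the blocks only through their total area $K=Rk^2$. Exhaustive search instead pays for their description length, which is of order $Rk\log N$.

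*Proof of Theorem 1(c).* Let $\mathcal V$ contain all sums of at most $2R$ blocks, divided by $\sqrt R$. There are at most $(2N)^{2k}$ blocks, so $\log|\mathcal V|=O(Rk\log N)$. With $z$ from (14), let $\hat v$ minimize $\|z-\sqrt\gamma\|y\|v'\|$ over $v'\in\mathcal V$.

With probability tending to one, $v\in\mathcal V$. Write $W$ for the noise in (14). Comparing the objective at $\hat v$ and $v$ gives

$$\sqrt\gamma\,\|y\|\,\|\hat v-v\|\le2\max_{v'\in\mathcal V\setminus\{v\}}\frac{|\langle W,v'-v\rangle|}{\|v'-v\|}=O_{\mathbb P}\big(\sqrt{Rk\log N}\big).\tag{19}$$

Thus $\|\hat v-v\|=o_{\mathbb P}(1)$. Return

$$u=u_{\rm int}+(I_d-P)\hat v/\sqrt\gamma.\tag{20}$$

This predictor interpolates. By (7), $\|Pv\|^2\sim\lambda\to0$. Hence $\sqrt\gamma\langle u,v\rangle\to1$ and $\|u\|^2=O_{\mathbb P}(n/d+1/\gamma)\to0$, so the risk vanishes in probability. □

The following two families separate the computational obstruction from the statistical one. For an integer $M\to\infty$, both have

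$$N=M^7,\qquad n=M,\qquad\gamma=M^8,\qquad Rk=M^8.\tag{21}$$

Family A has $k=M^2$ and family B has $k=M^3$. In both, the spike direction is sparse and has rank $o(N)$ with probability tending to one.

**Corollary 4 (Equal description lengths, opposite efficient outcomes).** *In both families (21), the following hold in probability. The minimum-norm interpolator has risk tending to one. A scalar multiple of it has risk tending to zero. Exhaustive search interpolates with risk tending to zero.*

*In A, a polynomial-time learner also interpolates with risk tending to zero in probability. In B, assuming the planted clique conjecture, every polynomial-time learner satisfies, for fixed $g_0\in(0,1)$ and with probability tending to one,*

$$\mathcal E(u)\le g_0\quad\Longrightarrow\quad\ell(u)\ge(1-o(1))(1-\sqrt{g_0})^2M^{10}.$$

*Proof.* Both families have $\lambda=M^{-5}$, $Q_1=M^3$, and $n\gamma=M^9\gg Rk\log N$. In A, $K=M^{10}$ and $Q_3=M/6$. In B, $K=M^{11}$ and $Q_3=1/(6M)$. Condition (5) holds with $\delta=1/14$. The claims about $u_{\rm int}$ and $u_{\rm int}/\lambda$ follow from (7). The rest follow from Theorem 1 and (11). □

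The computational obstruction can also fill the entire misfitting window. Take $N=M^{15}$, $\gamma=M^4$, $k=M^7$, and $R=M^{18}$. For every $n$ with $d/\gamma^2\ll n\ll d/\gamma$, condition (5) holds, $Q_1\to\infty$, $Q_3=\lambda^3/6\to0$, and $n\gamma\gg Rk\log N$.

## GUIDE TO THE PROOFS

| Conclusion | Remaining step | Appendix |
|---|---|---|
| Theorem 2 | Truncating an efficient estimator to constant degree | A.1 |
| Theorem 3 | Blocks are hidden; the estimates (18) | A.2, B.1 |
| Theorem 1(b) | An explicit cubic direction | B.2 |
| One SGD pass learns | Two moment inequalities | C |

Appendix D gives two extensions. The proofs of Theorems 1–3 do not use it.

## A FROM PLANTED CLIQUE TO CONSTANT DEGREE

### A.1 A USEFUL HIGH-DEGREE PART WOULD DETECT ONE ATOM

We use the inequality of Carbery & Wright (2001, Theorem 8). There is a universal $C_0$ such that every nonzero real polynomial $p$ of degree at most $D$ satisfies

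$$\mathbb P\big\{|p(W)|\le\epsilon\,(\mathbb Ep(W)^2)^{1/2}\big\}\le C_0D\,\epsilon^{1/D}.\tag{A.1}$$

We also use the noise operator $T_\rho f(Y)=\mathbb Ef(\rho Y+\sqrt{1-\rho^2}\,W')$. It multiplies the degree-$j$ Hermite part of $f$ by $\rho^j$.

**Lemma A.1 (Only constant degree contributes).** *Let an atom family be hidden at strength $\beta\le d$, and let $0\le t\le\beta d^{-c}$ for a fixed $c>0$. Let $f$ be the mean output of a polynomial-time algorithm with values in the unit ball of $\mathbb R^d$. For every $C$ there is $D$ such that, for all large $d$,*

$$\Delta:=\mathbb E\langle(f-f^{\le D})(tV+W),V\rangle\quad\text{satisfies}\quad|\Delta|\le d^{-C}.$$

*Proof.* Put $r=d^{-c}$ and $\rho=t/\beta\le r$. Choose a constant $D$ with $r^{D/4}\le d^{-C}$ and $r^D\le d^{-3}$. Suppose $|\Delta|>d^{-C}$ for infinitely many $d$. We construct a test for $\beta V+W$ in those dimensions.

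Replace $f(Y)$ by $\mathbb E_H[H^\top f(HY)]$, with $H$ uniform in the group of the atoms. This is again the mean output of an efficient algorithm. The replacement commutes with degree projection and leaves $\Delta$ unchanged. Afterwards, the conditional expectation defining $\Delta$ is the same for every value of $V$. Define

$$F=T_\rho(f-f^{\le D}).$$

**Without an atom.** Only degrees above $D$ occur in $F$, so $\mathbb E\|F(W)\|^2\le r^{2D}$. Markov's inequality gives $\|F(W)\|\le r^{D/2}$ except with probability $r^D\le d^{-3}$.

**With an atom.** Fix $V$ and let $\varphi(W)=\langle F(\beta V+W),V\rangle$. Since $\rho\beta=t$, its mean is $\Delta$. It equals $T_\rho$ applied to the function $\langle f(tV+\cdot),V\rangle$, which is bounded by one, minus a polynomial of degree at most $D$. Projecting onto degree at most $D$ therefore gives $\varphi=p+e$, where

$$\deg p\le D,\qquad(\mathbb Ep^2)^{1/2}\ge|\Delta|\ge r^{D/4},\qquad\mathbb Ee^2\le r^{2D}.$$

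By (A.1), $\mathbb P\{|p|\le4r^{D/2}\}\le4C_0Dr^{1/4}\to0$. By Markov's inequality, $\mathbb P\{|e|>r^{D/2}\}\to0$. Hence $\|F(\beta V+W)\|\ge3r^{D/2}$ with probability tending to one.

**Computing the test.** On input $Y$, estimate $T_\rho f(Y)$ by averaging independent runs of the algorithm. The polynomial $T_\rho f^{\le D}$ is determined by $O(d^{D+1})$ Hermite coefficients of $f$. Each is the mean of a sampleable variable with variance at most one, and can also be estimated by averaging.

Under either hypothesis, $\|Y\|\le3d$ except with exponentially small probability. On that set, each Hermite polynomial of degree at most $D$ is polynomially bounded. By Chebyshev's inequality, polynomially many runs give $\hat F$ with $\|\hat F-F(Y)\|\le r^{D/2}/2$, except with probability $d^{-3}$.

Accept when $\|\hat F\|>2r^{D/2}$. This test accepts $W$ with probability at most $3d^{-3}\le d^{-2}$. It accepts $\beta V+W$ with probability tending to one, contradicting the hypothesis. □

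### A.2 BLOCKS ARE HIDDEN

Suppose blocks with $k\le N^{1/2-\delta}$ are not hidden at strength $k/\log N$. We use the resulting test to detect a $2k$-clique on $2N$ vertices. The conversion of edges to Gaussians follows Ma & Wu (2015).

Split the vertices uniformly into two halves, and take the $N\times N$ matrix of edges between them. Let $\phi_0$ and $\phi_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(1/\log N,1)$. Replace each edge by a draw from $\phi_1$. Replace each non-edge by a draw from the density proportional to $[2\phi_0-\phi_1]_+$, obtained by rejection sampling from $\phi_0$. Then apply uniform signed permutations to the rows and columns.

The inequality $\phi_1(s)>2\phi_0(s)$ requires $s>(\log2)\log N$. This region has $\phi_1$-probability $e^{-\Omega(\log^2N)}$. A fair edge therefore becomes a variable within that total variation distance of $\phi_0$.

Up to total variation $N^{-\omega(1)}$, the resulting matrix is thus $W$ when there is no clique. When the clique splits evenly, it is $(k/\log N)V+W$. The number of clique vertices in one half is symmetric and unimodal about $k$, so an even split has probability at least $1/(2k+1)$.

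Repeat the construction $N$ times, and accept if the test ever accepts. Without a clique, the acceptance probability is at most $N(d^{-2}+N^{-\omega(1)})\to0$. With a clique, some split is even with probability tending to one. The first even split is determined by the clique location and the splits alone. Conditioning on them leaves the other edges independent and fair, so the test accepts on that split with probability tending to one. This contradicts the planted clique conjecture. □

## B THE CUBIC TERM AND HOW TO ATTAIN IT

### B.1 TWO BLOCKS RARELY OVERLAP

We prove (18). Put $q=k^2/N\le N^{-2\delta}$. For independent $a,a'$ as in Section 2, the inner product $\langle a,a'\rangle$ is a sum of $I$ independent signs, where $I$ is the size of their common support. The $i$th factorial moment of $I$ is at most $q^i$. Hence

$$\mathbb E\langle a,a'\rangle^4=\mathbb E[I+3I(I-1)]\le q+3q^2,\qquad\mathbb E|\langle a,a'\rangle|^{j+1}\le\mathbb EI^{j+1}=O(q)$$

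for fixed $j$. Since $\langle V,V'\rangle=\langle a,a'\rangle\langle b,b'\rangle/k^2$, equation (12) gives the second estimate in (18). It also gives

$$\mathbb E\|p_3(W)\|^2\le\frac{(1+3q)^2}{6dk^4}.$$

Let $U$ have entries $\mathrm{He}_3(W_e)$. Then $\mathbb E\|U\|^2=6d$ and $\mathbb E\langle p_3(W),U\rangle=\sum_e\mathbb EV_e^4=1/k^2$. Expanding the square yields

$$\mathbb E\Big\|\sqrt{6d}\,k^2p_3(W)-\frac U{\sqrt{6d}}\Big\|^2\le(1+3q)^2-1\to0.$$

The entries of $U$ are independent with bounded fourth moments, so $\|U\|/\sqrt{6d}\to1$ in $L^2$. This proves the first estimate. □

### B.2 CUBING THE ENTRIES GIVES THE OPTIMAL OFF-SPAN DIRECTION

Put $\bar\lambda=\gamma\|y\|^2/d$. With $z$ from (14), define

$$\psi_e=z_e^3-3(1+\bar\lambda)z_e,\qquad h=\frac{(I_d-P)\psi}{\sqrt{6d}}.$$

**Lemma B.1 (Response of the cubic direction).** *Under (5), if $Q_3\ge1/\log N$, then*

$$\|h\|\le1+o_{\mathbb P}(1),\qquad\sqrt\gamma\langle h,v\rangle=(1+o_{\mathbb P}(1))\sqrt{Q_3}+o_{\mathbb P}(1).$$

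*Proof.* Condition on $y$ with $\|y\|^2/n\to1$, and write $z=S+W$ with $S=\sqrt\gamma\|y\|v$. Put $\mu^2=\gamma\|y\|^2/K\to0$ and $\omega=K/d$. Each entry $S_e$ is $\mu$ times a sum of $\mathrm{Poisson}(\omega)$ independent signs. Its variance is $\omega\mu^2=\bar\lambda$, its fourth cumulant is $\kappa=\omega\mu^4$, and each fixed positive even moment is $O(\lambda)$.

Since $Q_3=\gamma\lambda^3/(6\omega^2)$ and $\gamma\le d$, the hypothesis gives

$$\omega\le N\sqrt{\log N}.\tag{B.1}$$

With $U$ as in Appendix B.1, the moment bounds give $\mathbb E\|\psi-U\|^2=O(\lambda d)$. This proves the norm bound.

**Correlation before projection.** Averaging over $W_e$ gives $\mathbb E[\psi_eS_e\mid S]=S_e^4-3\bar\lambda S_e^2$, whose mean is $\kappa$. Each term $\psi_eS_e$ has variance $O(\lambda)$.

For $e\ne e'$, the number of blocks covering both entries is $\mathrm{Poisson}(\pi\omega)$. Here $\pi\le k/N$ if the entries share a row or column, and $\pi\le k^2/N^2$ otherwise. Given these shared blocks, $\psi_eS_e$ and $\psi_{e'}S_{e'}$ are independent. If the shared blocks contribute $T$ to $S_e$, the conditional mean of $\psi_eS_e$ is $T^4+3(1-2\pi)\bar\lambda T^2$ plus a constant. Also

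$$\mathbb ET^4=O\big(\mu^4(\pi\omega+\pi^2\omega^2)\big),\qquad\mathbb ET^8=O\big(\mu^8(\pi\omega+\pi^4\omega^4)\big).$$

By Cauchy–Schwarz, the covariance of the two terms is

$$O(\kappa^2)\,\big(\pi/\omega+\pi\omega+\pi^2\omega^2\big).$$

For pairs sharing no row or column, $\pi/\omega\le1/R$, and (B.1) gives $\pi\omega\le q\sqrt{\log N}$. The other pairs form a fraction at most $2/N$ of all pairs. By (B.1), they add $O(1/R+q\log N)$ to the average of the last factor. That average therefore tends to zero, and

$$\langle\psi,S\rangle=(1+o_{\mathbb P}(1))\,d\kappa+O_{\mathbb P}(\sqrt{\lambda d}).\tag{B.2}$$

**Removing the direction $z$.** This subtracts $\langle\psi,z\rangle\langle z,S\rangle/\|z\|^2$, which is $O_{\mathbb P}(\lambda)(\langle\psi,S\rangle+\langle\psi,W\rangle)$. Given $S$, the variable $\langle\psi,W\rangle$ has mean $3(\|S\|^2-\bar\lambda d)$ and variance $O_{\mathbb P}(d)$. The variance of $\|v\|^2$ from Section 2.1 now gives

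$$\lambda\langle\psi,W\rangle=O_{\mathbb P}\big(\lambda^2d/\sqrt R+\lambda\sqrt d\big).$$

The first term is of order $d\kappa\,\omega/\sqrt R$, and $\omega^2/R=\omega k^2/N^2\to0$ by (B.1). So the subtraction preserves (B.2).

**Removing the rest of the span.** Given $(v,y,z)$, the remaining part of the span is a uniform $(n-1)$-dimensional subspace of $z^\perp$. Removing it multiplies the inner product by $1-(n-1)/(d-1)$ in conditional mean. The conditional standard deviation is $O(\sqrt n\,\|\psi\|\|S\|/d)=O_{\mathbb P}(\sqrt{\lambda n})$, by polarization and the variance of a beta variable.

Thus $\langle(I_d-P)\psi,S\rangle$ also satisfies (B.2). Divide by $\|y\|\sqrt{6d}$ and use $d\kappa=\gamma^2\|y\|^4/K$. The main term becomes $(1+o_{\mathbb P}(1))\sqrt{Q_3}$, and the error becomes $O_{\mathbb P}(\sqrt{\lambda/n})$. □

*Proof of Theorem 1(b).* The minimizer in (9) is $\alpha=\min\{\lambda\sqrt L,\ Q_1/(1+Q_1+Q_3)\}$. Return

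$$u=\Big(1+\frac\alpha\lambda\Big)u_{\rm int}+\frac{(1-\alpha)\sqrt{Q_3}}{1+Q_3}\,h.$$

Since $X^\top h=0$, we have $\ell(u)=(\alpha/\lambda)^2\le L$. Note that $\alpha^2/Q_1\le\Phi(L)\le1$. By (7) and Lemma B.1,

$$1-\sqrt\gamma\langle u,v\rangle=\frac{1-\alpha}{1+Q_3}+o_{\mathbb P}(1),\qquad\|u\|^2\le\frac{\alpha^2}{Q_1}+\frac{(1-\alpha)^2Q_3}{(1+Q_3)^2}+o_{\mathbb P}(1).$$

Substitution in (3) gives $\mathcal E(u)\le\Phi(L)+o_{\mathbb P}(1)$. When $Q_3<1/\log N$, omit the second term of $u$. The same two estimates then follow from (7) alone. □

## C ONE SGD PASS LEARNS WHEN THE FIRST RATIO DIVERGES

Assume (5) and $Q_1\to\infty$. Anonymous (2026, Theorem 3) analyzes constant-rate SGD with noiseless labels. We check the corresponding sufficiency claim for (2).

Condition on $v$, and put $\gamma'=\gamma\|v\|^2\sim\gamma$. Start at zero and, for each fresh pair $(x_i,y_i)$, set $u^+=u+\eta(y_i-\langle u,x_i\rangle)x_i$. Write $r=1-\sqrt\gamma\langle u,v\rangle$. Centered jointly Gaussian variables satisfy $\mathbb EA^2B^2\le3\,\mathbb EA^2\,\mathbb EB^2$. Expanding the squares and using $r(1-r)\le1/4$ gives, conditional on $u$,

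$$\begin{aligned}\mathbb E(r^+)^2&\le(1-2\eta\gamma')r^2+\eta/2+3\eta^2\gamma'(1+\gamma')\,\mathcal E(u),\\ \mathbb E\|u^+\|^2&\le\|u\|^2+\eta/2+3\eta^2(d+\gamma')\,\mathcal E(u).\end{aligned}$$

Choose $\eta=\log(\min\{n,\gamma,Q_1\})/(n\gamma)$. Then $\eta$ and both coefficients of $\mathcal E(u)$ are $o(1/n)$. Adding the inequalities shows that expected risk stays below two throughout the pass. At its end, $\mathbb E\|u\|^2=o(1)$ and $\mathbb Er^2\le e^{-2n\eta\gamma'}+o(1)=o(1)$. The final risk therefore vanishes in probability. □

## D NOISELESS LABELS AND OTHER STRUCTURES

### D.1 THE OBSTRUCTION DOES NOT NEED LABEL NOISE

Given $(v,X)$, the labels in (2) have law $\mathcal N(X^\top w_0,\sigma^2I_n)$, where $\sigma^2=1/(1+\gamma\|v\|^2)$ and $w_0=\sigma^2\sqrt\gamma\,v$. Keep the inputs, and replace every training and test label by the exact linear function

$$\tilde y=\langle w_0+w',x\rangle,\qquad w'\sim\mathcal N\big(0,\,4I_d/(\gamma d)\big).\tag{D.1}$$

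The vector $w'$ is drawn once and is unknown to the learner. It carries a vanishing share of the label variance.

**Proposition D.1 (Noiseless version).** *Assume (5) and $Q_1\to\infty$. With labels (D.1), parts (a) and (c) of Theorem 1 hold under their stated hypotheses, and a scalar multiple of the minimum-norm interpolator has risk $o_{\mathbb P}(1)$.*

*Proof.* Given $(v,X)$, the new training labels have law $\mathcal N(X^\top w_0,\,4X^\top X/(\gamma d))$. They can be generated by adding to $y$ independent Gaussian noise with covariance $4X^\top X/(\gamma d)-\sigma^2I_n$. By (6), this matrix lies between $I_n/\gamma$ and $5I_n/\gamma$ with probability tending to one.

The reduction replaces the unknown $\sigma^2$ by $\hat\sigma^2=[1+(\|z\|^2-d)/\|y\|^2]^{-1}$. Since $\|z\|^2-d=\gamma\|y\|^2\|v\|^2+O_{\mathbb P}(\sqrt d)$, we have $\gamma|\hat\sigma^2-\sigma^2|=O_{\mathbb P}((nQ_1)^{-1/2})$. The Gaussian relative entropy formula and Pinsker's inequality bound the resulting total variation error by $O_{\mathbb P}(Q_1^{-1/2})$. A learner for (D.1) can thus be simulated on data from (2) with vanishing error.

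Under this coupling, $\|\tilde y-y\|=o_{\mathbb P}(\sqrt n)$. The square roots of the two test risks differ by $o_{\mathbb P}(1)$, uniformly over predictors. Equations (6)–(8) remain true with $\tilde y$ in place of $y$. Theorem 3 applies to the simulated learner, so the proof of (10) carries over. The claim about a scalar multiple follows from (7).

For part (c), use $\tilde z=X\tilde y/\|\tilde y\|$. It differs from $\sqrt\gamma\|\tilde y\|v+G\tilde y/\|\tilde y\|$ by $o_{\mathbb P}(\sqrt{n\gamma})$. Over the unit vectors $e=(v'-v)/\|v'-v\|$ in (19), Gaussian concentration gives $\max_e\|G^\top e\|=O_{\mathbb P}(\sqrt n+\sqrt{\log|\mathcal V|})$. Hence again $\|\hat v-v\|=o_{\mathbb P}(1)$, and (20) interpolates with vanishing risk. □

### D.2 SUMS OF RANK-ONE TENSORS

Let $d=N^3$, and replace the blocks in (1) by atoms $V=a\otimes b\otimes c/N^{3/2}$ with uniform sign vectors $a,b,c$. The best known polynomial-time tests need strength about $d^{1/4}$ (Hopkins et al., 2015).

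**Proposition D.2 (Tensor version).** *Assume these atoms are hidden at strength $d^{1/4-\epsilon}$ for every fixed $\epsilon>0$. Suppose that $n,\gamma,R\to\infty$, $R$ is polynomially bounded, $\lambda\to0$, and, for a fixed $\delta>0$,*

$$n\gamma/R\le d^{1/2-\delta},\qquad n^3\gamma^4\ll R^2d^2.$$

*Then the conclusions of Theorem 1(a,b) hold with $Q_3$ replaced by zero. If $n\gamma\gg RN$, the conclusion of part (c) also holds.*

*Proof.* Section 2.1 used only symmetry and isotropy of the atoms. For fixed even $j$, we have $\mathbb E\langle V,V'\rangle^j=O(d^{-j/2})$. Repeat the proof of Theorem 3 with $Q_3=0$. Since $t^2/\sqrt d\to0$, equation (12) bounds the sum in (17) by

$$O\Big(\frac{Rt^4}{d\sqrt n}\Big)=O\Big(\frac{n^{3/2}\gamma^2}{Rd}\Big)=o(1).$$

The converse follows as before. A scaled interpolator gives (b). For (c), use $\log|\mathcal V|=O(RN)$ in (19). □

## E RELATIONS TO TRAINING-FIT AND HARDNESS RESULTS

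**Statistical constraints on training fit.** Ranade & Sahai (2026) and Anonymous (2026) are the closest work, and the span estimates of Section 2.1 are theirs in substance. Their extensions beyond the span are unconditional and assume no preferred orientation. Ours allows a recoverable orientation and assumes computational hardness. Koren et al. (2022) show that SGD can generalize with poor empirical risk, which concerns one algorithm. Cheng et al. (2022) and Cheng & Barber (2026) study which training errors are compatible with near-optimal prediction, without restricting running time.

**Other computational separations.** In classical hardness of proper learning, finding a hypothesis that fits is already hard (Pitt & Valiant, 1988). In reductions from planted clique, the statistical task itself is hard (Berthet & Rigollet, 2013; Ma & Wu, 2015; Brennan et al., 2018). Nearer in form are results where learning is easy but an added requirement makes it hard, such as robustness (Bubeck et al., 2019) or privacy (Bun & Zhandry, 2016). Here the added requirement is only that training loss be no worse than the zero predictor's.

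**Sources of the technique.** Hirahara & Shimizu (2024) amplify small advantages for planted clique. Nagda & Raghavendra (2025) use a noise operator and anticoncentration to show, under the conjecture, that efficient tests gain essentially no more than low-degree ones. Lemma A.1 is a Gaussian, vector-valued form of their idea. Cumulant expansions of Stein's identity are classical (Barbour, 1986), and cumulants bound the accuracy of low-degree estimators in Schramm & Wein (2022). Theorem 2 combines these ideas through Poisson superposition. This turns hardness for one undetectable component into a constraint on estimating an easily detected sum.

**Scope.** The converse concerns linear predictors, since a nonlinear predictor can store the training labels separately. Some hardness assumption is unavoidable, because the search in Section 5 would take polynomial time if $\mathrm P=\mathrm{NP}$. The last condition in (5) cannot simply be dropped. When $n\gamma\gg K\log N$, entrywise thresholding of $z$ estimates $v$ consistently, and (20) becomes an efficient accurate interpolator. We do not determine the frontier in the remaining transition range, where $n\gamma/K=N^{o(1)}$, or for blocks larger than (5) allows.
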